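\documentclass[11pt,reqno]{amsart}
\usepackage[top=30truemm,bottom=30truemm,left=25truemm,right=25truemm]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{problem}{Problem}
\newtheorem{maintheorem}{Theorem}
\renewcommand{\themaintheorem}{\Alph{maintheorem}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\sgn}{\operatorname{sgn}}

\begin{document}
\title[Stable control by negative discounting]{Stable control by negative discounting: the critical rate for a fixed point, and the large-rate phase portrait of FitzHugh--Nagumo type systems}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We study the state--costate equations of minimum energy control with negative discount $-\rho$. Nakamura showed in the plane that, under a definiteness condition on the whole interior of a stable limit cycle, these equations carry some point of the cycle to a stable fixed point. We prove in any dimension, under a growth condition, that they carry to an attractor every state which any control can carry there, as soon as $\rho$ exceeds the fastest contraction rate on the attractor. The successful initial points form an open set. For a fixed point the rate is critical, since below it they form a null set. Above this rate, Nakamura's planar conclusion holds even without the growth condition. For single-input systems of FitzHugh--Nagumo type in any dimension and all sufficiently large $\rho$, we also classify all orbits: each one blows up, converges to one of two saddles, or is asymptotic to an uncontrolled orbit. No hypothesis on recurrence is needed. Both results apply to the Bonhoeffer--van der Pol model.
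\end{abstract}

\maketitle

\section{Problems and main theorems}

Conditions under which discounted optimal control stabilizes a system have a long history, see for instance \cite{Brock,Gaitsgory}. A different question comes from neuroscience. The Bonhoeffer--van der Pol (BvP) or FitzHugh--Nagumo model can have a resting state and a firing cycle which are both stable, and one looks for a stimulus that switches between them. Such stimuli were computed numerically in \cite{Forger,Chang}.

Nakamura \cite{Nakamura} proposed to generate the stimulus by an autonomous equation. Let $F:\R^n\to\R^n$ be smooth with Jacobian matrix $D_F$, let $B$ be an $n\times m$ matrix, and let $\rho>0$. The extremals of the negatively discounted energy $\frac12\int e^{\rho t}|u|^2dt$ for the control system $\dot z=F(z)+Bu$ satisfy $u=B^Tq$ and
\[
(\ast)\quad
\begin{cases}
\dot z=F(z)+BB^Tq,\\
\dot q=-[\rho I+D_F^T(z)]q.
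\end{cases}
\]
We call $\dot z=F(z)$ the free system. For an attractor $\Lambda$ of the free system with basin $\mathcal B(\Lambda)$, put
\begin{align*}
U(\Lambda)&:=\{(z_0,q_0)\mid \text{the solution of $(\ast)$ exists for all $t\ge0$ and tends to }\Lambda\times\{0\}\},\\
N(\Lambda)&:=\{z_0\mid \text{some $L^2$ control steers $z_0$ into $\mathcal B(\Lambda)$ in finite time}\}.
\end{align*}
Writing $\pi_1(z,q)=z$, we always have $\pi_1(U(\Lambda))\subset N(\Lambda)$. The problems posed in \cite{Nakamura} lead to the following two.

\begin{problem}
For which $\rho$ is $U(\Lambda)$ open, and which states belong to $\pi_1(U(\Lambda))$?
\end{problem}

\begin{problem}
Describe the forward behavior of all the other solutions of $(\ast)$.
\end{problem}

The paper \cite{Nakamura} treats $n=2$ and $B=e_1=(1,0)^T$, for a free system with a stable fixed point $0$ inside a stable limit cycle $\gamma^s$, the two basins having dense union. Its Theorem A states that $\pi_1(U(0))$ contains at least one point of $\gamma^s$, provided that $\rho I+D_F(z)$ is positive definite at every $z$ inside $\gamma^s$. We replace this hypothesis by $\rho>\rho_*(\Lambda)$, where $\rho_*(\Lambda)$ is the fastest contraction rate on $\Lambda$, and we determine the projection. For a fixed point,
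\[
\rho_*(0)=\max\{-\operatorname{Re}\lambda\mid \lambda\text{ is an eigenvalue of }D_F(0)\}.
\]
The general definition and the growth condition (H1) are given in Section \ref{notation}. For example, (H1) holds if $z\cdot F(z)\le C(1+|z|^2)$.

\begin{maintheorem}\label{thmA}
Let $\Lambda$ be an attractor of the free system and let $\rho>0$.
\begin{itemize}
\item[(i)] Let $\rho>\rho_*(\Lambda)$. Then $U(\Lambda)$ is open, it is connected if $\Lambda$ is, and $q(t)$ decays exponentially on it. If (H1) holds, then
\[
\pi_1(U(\Lambda))=N(\Lambda).
\]
Without (H1), either this equality holds or $\pi_1(U(\Lambda))$ is unbounded.
\item[(ii)] Let $n=2$, $B=e_1$, $\Lambda=\{0\}$ and $\rho>\rho_*(0)$. Then $\pi_1(U(0))$ meets every periodic orbit $\gamma$ of the free system which surrounds $0$. If (H1) holds, then $\pi_1(U(0))$ is the horizontal strip \eqref{strip}, which contains $\gamma$ and its interior.
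\item[(iii)] Let $\Lambda=\{0\}$. If $\rho<\rho_*(0)$, then $U(0)$ has Lebesgue measure zero. If $\rho<-\operatorname{Re}\lambda$ for every eigenvalue $\lambda$ of $D_F(0)$, then $U(0)=\mathcal B(0)\times\{0\}$.
\end{itemize}
\end{maintheorem}

Positive definiteness of $\rho I+D_F(z)$ at the single point $z=0$ already gives $\rho>\rho_*(0)$. Hence (ii) contains \cite[Theorem A]{Nakamura}.

Concerning the second problem, \cite[Theorem B]{Nakamura} divides $\R^4$, up to a nowhere dense set, into two basins and two regions of divergence. It has six hypotheses. One of them, (AA), postulates the absence of non-wandering points in an intermediate region and is not verified there in any example. Another, (A5), is observed there to fail for the BvP model. We assume instead a condition (H2) that can be read off from $F$: the controlled variable $x$ has a dissipative polynomial nonlinearity, and the remaining variables contract.

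\begin{maintheorem}\label{thmB}
Assume (H2). There is $\rho_1>0$ such that the following hold for every $\rho\ge\rho_1$.
\begin{itemize}
\item[(i)] The system $(\ast)$ has exactly two fixed points $E_\pm$ with $q\ne0$. They are hyperbolic, and their stable manifolds $W^s(E_\pm)$ have dimension $2n-1$.
\item[(ii)] The complement of $W^s(E_+)\cup W^s(E_-)$ in $\R^{2n}$ is the disjoint union of three nonempty open connected sets $A_-,A_0,A_+$. On $A_\pm$ we have $x(t)\to\pm\infty$ in finite time. For each solution in $A_0$ there is a solution $\zeta$ of the free system, defined for large $t$, such that
\[
|z(t)-\zeta(t)|+|q(t)|=O(e^{-\rho t/2})\qquad(t\to\infty).
\]
\item[(iii)] Let $\Lambda_1,\dots,\Lambda_j$ be disjoint connected attractors whose basins have dense union in $\R^n$. Then $A_-,U(\Lambda_1),\dots,U(\Lambda_j),A_+$ are disjoint open connected sets with dense union in $\R^{2n}$, and $\pi_1(U(\Lambda_i))=N(\Lambda_i)$ for each $i$.
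\end{itemize}
\end{maintheorem}

For $n=2$, $\Lambda_1=\{0\}$ and $\Lambda_2=\gamma^s$, part (iii) gives the four regions of \cite{Nakamura}, with divergence taking place in finite time. Our hypotheses are of a different kind from those of \cite[Theorem B]{Nakamura}, and we do not claim to contain that theorem. The gain is that the absence of further recurrence is proved, that every orbit is classified, and that the BvP model is covered.

The closest result to Theorem \ref{thmA}(i) is due to Sakamoto \cite[Theorem 3.2 of the arXiv version]{Sakamoto}. He shows, without discount and under growth conditions, that the stable manifold of the Hamiltonian system projects over the stabilizable region. He needs either a globally exponentially stable free system or a coercive and detectable state cost, and he gives an example in which the conclusion fails for the pure energy cost. We follow his route from the existence of a minimizer to a statement about the projection. Here there is no state cost, the free system may be multistable, and the linearization need not be controllable. The main point is that the weight $e^{\rho t}$ forces both the terminal error and the terminal costate of a suitable finite horizon minimizer to be $O(e^{-\rho T/2})$. We do not claim that the resulting orbit minimizes an infinite horizon cost.

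Increasing exponential weights go back to Anderson and Moore \cite{AM} in the linear theory. The system $(\ast)$ is conformally symplectic. For such systems and their contact extensions, with Tonelli Hamiltonians on closed manifolds, attractors and asymptotic orbits are constructed variationally in \cite{MS,JYZ}. Agrachev \cite{Agrachev} describes the bounded extremals of mechanical systems on compact manifolds with large discount. Finite horizon minimizers are also the tool in \cite{Agrachev,JYZ}. In our setting the base is not compact and the Hamiltonian may be degenerate in $q$.

\subsection{Notations and assumptions}\label{notation}

Let $\varphi^t$ and $\Phi^t$ be the local flows of the free system and of $(\ast)$. Neither is assumed to be complete. An attractor is a nonempty compact invariant set $\Lambda$ which is Lyapunov stable and attracts a neighborhood of itself. Its basin is open, and the attraction is uniform on compact subsets of the basin. We define
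\[
\rho_*(\Lambda):=\inf_{t>0}\frac1t\log\max_{z\in\Lambda}\|D\varphi^t(z)^{-1}\|.
\]
For a fixed point this agrees with the expression above, by the spectral radius formula. The two assumptions are the following.
\begin{itemize}
\item[(H1)] There are a constant $C$ and a $C^1$ function $\mathcal V\ge1$, with $\mathcal V(z)\to\infty$ as $|z|\to\infty$, such that $\nabla\mathcal V\cdot F+|B^T\nabla\mathcal V|^2\le C\mathcal V$.
\item[(H2)] We have $n\ge2$, $z=(x,y)\in\R\times\R^{n-1}$, $B=e_1$ and
\[
F(x,y)=\bigl(f_0(x)+f_1(x,y),\,g(x,y)\bigr).
\]
Here $f_0$ is a polynomial of odd degree $d\ge3$ with leading coefficient $-\kappa<0$. The smooth maps $f_1,g$ have bounded first and second derivatives. There is $\alpha>0$ such that $v\cdot g_y(z)v\le-\alpha|v|^2$ for all $z$ and $v$.
\end{itemize}
Condition (H2) implies (H1) with $\mathcal V=1+|z|^2$. A linear change of $y$ preserves the form of $(\ast)$, so Theorem \ref{thmB} also applies when $g_y$ is any constant matrix with spectrum in the open left half plane.

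\section{Proof of Theorem A}

We need three lemmas. They concern the dynamics near the target, a finite horizon problem, and controllability in the plane.

\begin{lemma}\label{local}
If $\rho>\rho_*(\Lambda)$, then $U(\Lambda)$ is an open neighborhood of $\Lambda\times\{0\}$ on which $q(t)$ decays exponentially. It is connected if $\Lambda$ is.
\end{lemma}

\begin{proof}
By the definition of $\rho_*$ and the chain rule, there is $T>0$ such that $e^{-\rho T}\|D\varphi^T(z)^{-1}\|<1/3$ on $\Lambda$, and hence on a neighborhood $O'\subset\mathcal B(\Lambda)$ of $\Lambda$. Choose a compact neighborhood $O$ of $\Lambda$ whose forward orbits stay in $O'$, and then $j\ge1$ with $\varphi^{jT}(O)\subset\operatorname{int}O$.

The second equation of $(\ast)$ is linear in $q$. Thus $q(t)=Q(t;z_0,q_0)q_0$, where the fundamental matrix $Q$ depends continuously on $(z_0,q_0)$ and $Q(t;z_0,0)=e^{-\rho t}(D\varphi^t(z_0)^{-1})^T$. In particular $\|Q(jT;z_0,0)\|\le1/3$ on $O$. For small $r>0$, every solution starting in $\mathcal O:=O\times\{|q|\le r\}$ therefore exists on $[0,jT]$ and satisfies $z(jT)\in O$ and $|q(jT)|\le|q_0|/2$.

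By iteration, such a solution is bounded and $q$ decays exponentially. Its $\omega$-limit set is an invariant subset of $\varphi^{[0,jT]}(O)\times\{0\}$, so it lies in $\Lambda\times\{0\}$ by uniform attraction. Hence $U(\Lambda)$ consists of the points whose orbits enter $\operatorname{int}\mathcal O$, and it is open. If $\Lambda$ is connected, a small metric neighborhood of $\Lambda\times\{0\}$ is a connected subset of $U(\Lambda)$, and every point of $U(\Lambda)$ is joined to it by its own orbit.
\end{proof}

\begin{lemma}\label{finite}
Assume (H1). Let $z_0,w\in\R^n$ and $T>0$, and let $z_u$ solve $\dot z=F(z)+Bu$, $z(0)=z_0$. Then
\[
\mathcal J(u):=\frac12\int_0^Te^{\rho(t-T)}|u(t)|^2dt+\frac12|z_u(T)-w|^2
\]
has a minimizer $u\in L^2(0,T;\R^m)$. Moreover, there is $q$ such that $(z_u,q)$ solves $(\ast)$ on $[0,T]$ and $q(T)=w-z_u(T)$.
\end{lemma}

\begin{proof}
By (H1), $\frac{d}{dt}\mathcal V(z_u)\le C\mathcal V(z_u)+|u|^2/4$. So $z_u$ exists on $[0,T]$, and it is uniformly bounded for $u$ in a bounded subset of $L^2$. A minimizing sequence $u_i$ is bounded in $L^2$, and then so is $\dot z_{u_i}$. Along a subsequence, $u_i\to u$ weakly and $z_{u_i}$ converges uniformly. The integral equation shows that the limit is $z_u$. By weak lower semicontinuity, $u$ is a minimizer.

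Let $q$ solve the linear equation $\dot q=-[\rho I+D_F^T(z_u)]q$ with $q(T)=w-z_u(T)$. The derivative $\xi$ of $z_u$ in a direction $v\in L^2$ solves $\dot\xi=D_F(z_u)\xi+Bv$, $\xi(0)=0$. Therefore $\frac{d}{dt}(e^{\rho(t-T)}q\cdot\xi)=e^{\rho(t-T)}B^Tq\cdot v$, and
\[
0=\mathcal J'(u)v=\int_0^Te^{\rho(t-T)}u\cdot v\,dt-q(T)\cdot\xi(T)=\int_0^Te^{\rho(t-T)}(u-B^Tq)\cdot v\,dt.
\]
Since $v$ is arbitrary, $u=B^Tq$.
\end{proof}

\begin{lemma}\label{plane}
Let $n=2$, $B=e_1$ and $F=(f,g)$. If $g$ takes both signs on every horizontal line, then $N(\Lambda)=\R^2$ for every attractor $\Lambda$. In general, if $\{0\}$ is an attractor, then
\begin{equation}\label{strip}
N(0)=\R\times(y_-,y_+),
\end{equation}
where $y_+:=\inf\{y>0\mid g(\cdot,y)\ge0\}$ and $y_-:=\sup\{y<0\mid g(\cdot,y)\le0\}$, with $\inf\emptyset=\infty$ and $\sup\emptyset=-\infty$.
\end{lemma}

\begin{proof}
The set $N=N(\Lambda)$ is open by continuous dependence on the initial point, and it contains every point that can be steered into it. Let $(x_1,y_0)\in N$ and $x_0\in\R$. Move $x(t)$ from $x_0$ to $x_1$ at constant speed in time $\varepsilon$, solve $\dot y=g(x(t),y)$ with $y(0)=y_0$, and put $u=\dot x-f(x,y)$. The end point is within $O(\varepsilon)$ of $(x_1,y_0)$, so $(x_0,y_0)\in N$. Thus $N=\R\times\mathcal I$ with $\mathcal I$ open and nonempty.

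Let $(\beta_-,\beta_+)$ be a component of $\mathcal I$. If $\beta_+$ is finite, then $g(\cdot,\beta_+)\ge0$, since otherwise a point of the line $y=\beta_+$ would flow into $N$. Similarly $g(\cdot,\beta_-)\le0$ if $\beta_-$ is finite. This proves the first claim. Applied to the component containing $0$, it also gives $\R\times(y_-,y_+)\subset N(0)$.

Conversely, let $\beta>0$ and $g(\cdot,\beta)\ge0$. On a compact time interval any controlled trajectory satisfies $\dot y\ge-C|y-\beta|$, so it cannot leave $\{y\ge\beta\}$. This half plane is therefore disjoint from $N(0)$. It follows that $y_+>0$, that the infimum is attained if it is finite, and that $N(0)\subset\{y<y_+\}$. The lower bound is proved in the same way.
\end{proof}

\subsection*{\bf Proof of Theorem \ref{thmA}}

(i) By Lemma \ref{local}, only the claims on the projection remain. Assume (H1) and let $z_0\in N(\Lambda)$. Take a control $v$ on $[0,T_0]$ which steers $z_0$ into $\mathcal B(\Lambda)$, and extend it by zero. Then $z_v(T)$ tends to $\Lambda$ as $T\to\infty$. For $T>T_0$, apply Lemma \ref{finite} with $w=z_v(T)$. We obtain a solution $(z,q)$ of $(\ast)$, depending on $T$, with $z(0)=z_0$ and
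\[
|q(T)|^2=|z(T)-z_v(T)|^2\le2\min\mathcal J\le2\mathcal J(v)=e^{-\rho T}\int_0^{T_0}e^{\rho t}|v|^2dt.
\]
For large $T$, the point $(z(T),q(T))$ is so close to $\Lambda\times\{0\}$ that it belongs to $U(\Lambda)$. Hence $(z_0,q(0))\in U(\Lambda)$.

Now drop (H1), suppose that $\pi_1(U(\Lambda))$ is bounded, and let $z_0$ and $v$ be as above. Choose an open ball $D$ containing $\pi_1(U(\Lambda))$ and the bounded curve $z_v([0,\infty))$. Let $\tilde F$ be a smooth compactly supported field equal to $F$ near $\overline D$. It satisfies (H1), it has $\Lambda$ as an attractor with the same $\rho_*$, and $z_v$ is still a controlled trajectory. So the system $(\ast)$ for $\tilde F$ has a solution with $z(0)=z_0$ which tends to $\Lambda\times\{0\}$. If $z(t)$ met $\partial D$, then from the last such time on we would have a solution of the original system. This would give a point of $\pi_1(U(\Lambda))$ on $\partial D$, which is impossible. Thus $z(t)$ stays in $D$, and $z_0\in\pi_1(U(\Lambda))$.

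(ii) The orbit $\gamma$ meets the line $y=0$, which lies in $N(0)$ by Lemma \ref{plane}. Hence $\gamma\subset N(0)$, and the convex set \eqref{strip} also contains the interior of $\gamma$. Under (H1) the claim follows from (i). In general $\pi_1(U(0))$ is a connected set containing $0$ which either equals $N(0)$ or is unbounded. In both cases it meets $\gamma$.

(iii) The eigenvalues of $(\ast)$ at $(0,0)$ are $\lambda$ and $-\rho-\lambda$, where $\lambda$ runs over the eigenvalues of $D_F(0)$. If $\rho<\rho_*(0)$, one of them has positive real part. By the center-stable manifold theorem \cite[Theorem III.7]{Shub}, the points whose forward iterates under $\Phi^1$ stay in a small neighborhood of $(0,0)$ lie on a $C^1$ disc tangent to the center-stable subspace. This disc has positive codimension, and $U(0)$ is covered by its preimages under the local diffeomorphisms $\Phi^j$, $j\in\mathbb N$. So $U(0)$ is a null set.

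Finally, suppose that all the numbers $-\rho-\lambda$ have positive real part. By the Lyapunov equation, some positive definite quadratic form in $q$ is nondecreasing along $(\ast)$ while $z$ is near $0$. A solution tending to $(0,0)$ then has $q(t)=0$ for large $t$, and hence for all $t$. \qed

\section{Proof of Theorem B}

After rescaling, $x$ obeys a damped Newton equation with a small forcing term. We first show that a solution either blows up or enters a region where the forcing is uniformly small. There it settles near one of the three equilibria of the Newton equation, and we treat these cases separately.

We assume (H2) throughout, and every statement is for sufficiently large $\rho$. Constants $C$ do not depend on $\rho$, and $o(1)$ denotes a quantity which tends to zero uniformly as $\rho\to\infty$. Write $q=(p,s)\in\R\times\R^{n-1}$ and put
\[
\delta=\frac1\rho,\quad \ell=\Bigl(\frac{\rho}{d\kappa}\Bigr)^{1/(d-1)},\quad (x,y,p,s)=\ell\,(X,Y,\rho P,S),\quad \tau=\rho t.
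\]
Then $\ell\ge1$, and $\delta\ell\to0$ because $d\ge3$. Let
\[
\psi(X)=\frac{f_0(\ell X)}{\rho\ell},\quad \hat f=\frac{f_1(\ell X,\ell Y)}{\ell},\quad \hat g=\frac{g(\ell X,\ell Y)}{\ell},\quad \Psi=\psi+\delta\hat f.
\]
The coefficients of $\psi$ converge to those of $-X^d/d$. We have $|\hat f|+|\hat g|\le C(1+|X|+|Y|)$. The first derivatives of $\hat f,\hat g$ are bounded by $C$, and the second derivatives by $C\ell$. Until the end of the proof of Lemma \ref{saddle}, a dot means $d/d\tau$. Regarding $\hat f_Y$ as a column vector, we can write $(\ast)$ as
\begin{equation}\label{scaled}
\begin{aligned}
\dot X&=\Psi+P,& \dot P&=-(1+\Psi_X)P-\delta^2\hat g_X\cdot S,\\
\dot Y&=\delta\hat g,& \dot S&=-(I+\delta\hat g_Y^T)S-\hat f_YP.
\end{aligned}
\end{equation}
We also use the global coordinates $(X,V,Y,W)$, where
\[
V=\Psi+P,\qquad W=S+h,\qquad h(X,Y)=\int_0^X\hat f_Y(X',Y)\,dX'.
\]
Differentiation gives
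\begin{equation}\label{newton}
\dot X=V,\qquad \dot V=-V+\Gamma,\qquad \dot W=-(I+\delta\hat g_Y^T)(W-h)+\hat f_Y\Psi+\delta h_Y\hat g,
\end{equation}
where
\[
\Gamma=(1+\Psi_X)\Psi+\delta^2\bigl(\hat f_Y\cdot\hat g-\hat g_X\cdot(W-h)\bigr).
\]
The advantage of these coordinates is that $\Gamma$, $\dot Y$ and $\dot W$ do not involve $V$. For a constant $k\ge1$, define
\[
M:=\max\bigl\{|X|,\ |Y|/k,\ (|W|/k)^{1/d}\bigr\},\qquad G(X):=\frac1dX^d(X^{d-1}-1).
\]

\begin{lemma}\label{signs}
We can choose $k$, independently of $\rho$, so that
\begin{equation}\label{force}
|\Gamma-G(X)|\le o(1)\max\{M,1\}^{2d-1}
\end{equation}
and so that the following hold at every point with $M\ge2$.
\begin{itemize}
\item[(a)] If $|Y|=kM$, then $\frac{d}{d\tau}|Y|<0$.
\item[(b)] If $|W|=kM^d$, then $\frac{d}{d\tau}|W|<0$.
\item[(c)] If $|X|=M$, then $\sgn(X)\Gamma\ge\frac1{2d}|X|^{2d-1}$.
\end{itemize}
\end{lemma}

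\begin{proof}
By (H2), $y\cdot g(x,y)\le-\alpha|y|^2+C(1+|x|)|y|$. So for large $k$,
\begin{equation}\label{inward}
y\cdot g(x,y)<0\quad\text{whenever}\quad |y|\ge k\max\{|x|,1\}.
\end{equation}
The same estimates hold for $\hat g$, which proves (a).

Put $\bar M=\max\{M,1\}$. We have $|h|\le C\bar M$, $\|h_Y\|\le C\ell\bar M$, $|\hat f|+|\hat g|\le Ck\bar M$ and $|\psi|\le C\bar M^d$, with $C$ independent of $k$. Hence, for $W\neq0$,
\[
\frac{d}{d\tau}|W|\le-\frac12|W|+C(1+k\delta\ell)\bar M^d.
\]
Fix $k>4C$ satisfying (a) and \eqref{inward}. Then (b) holds as soon as $k\delta\ell\le1$. From now on constants may depend on $k$.

We have $|\Psi+X^d/d|\le o(1)\bar M^d$ and $|\Psi_X+X^{d-1}|\le o(1)\bar M^{d-1}$, and the last term of $\Gamma$ is bounded by $C\delta^2\bar M^d$. This proves \eqref{force}. Since $\sgn(X)G(X)\ge\frac{3}{4d}|X|^{2d-1}$ for $|X|\ge2$, (c) follows.
\end{proof}

Consider the two nonempty open connected sets
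\[
\mathcal T_\pm:=\{\pm X>2,\ \pm V>0,\ |Y|<k|X|,\ |W|<k|X|^d\},
\]
and put $C_1:=2+\max_{[-3,3]}|G|$.

\begin{lemma}\label{escape}
A solution which enters $\mathcal T_\pm$ stays there, and $X\to\pm\infty$ in finite time. Every other solution exists and is bounded for $\tau\ge0$, and satisfies $M\le3$ and $|V|\le C_1$ for all large $\tau$.
\end{lemma}

\begin{proof}
We treat $\mathcal T_+$, the other case being symmetric. At a first exit time we would have $M=X>2$ and $V\ge0$. One of the functions $-V$, $|Y|-kX$, $|W|-kX^d$ would vanish there, after being negative. By Lemma \ref{signs} its derivative is negative at that time, which is impossible. So $\mathcal T_+$ is forward invariant.

Suppose that a solution in $\mathcal T_+$ exists for all $\tau\ge0$. By (c) we have $\liminf V>0$, so $X\to\infty$. Whenever $X$ is large and $V\le X^2$,
\[
\frac{d}{d\tau}(V-X^2)\ge\frac{1}{2d}X^5-X^2-2X^3\ge1.
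\]
Thus eventually $\dot X>X^2$, which contradicts global existence. So the maximal time is finite. The increasing function $X$ tends to $\infty$, for otherwise $Y$, $W$, $\Gamma$ and hence $V$ would also stay bounded.

Now take a solution which never meets $\mathcal T_+\cup\mathcal T_-$. Call one of the three terms in the definition of $M$ active if it equals $M$, and consider a time at which $M>2$. An active second or third term has negative derivative, by (a) and (b). If $|X|$ were active with $XV>0$, the solution would therefore be in $\mathcal T_+\cup\mathcal T_-$ immediately afterwards. So the right derivative of $M$ is at most zero, and $\max\{M,2\}$ is nonincreasing. Then $\Gamma$ is bounded, and so is $V$ by \eqref{newton}. Hence the solution is global and bounded.

Suppose that $M\to M_\infty>2$. On an entire orbit in the $\omega$-limit set, $M\equiv M_\infty$, so every active term has derivative zero. By (a) and (b), only $|X|$ can be active. Then $V\equiv0$ and $\Gamma\equiv0$, contrary to (c). Thus $\limsup M\le2$. For large $\tau$ we get $|\Gamma|\le C_1-1$ from \eqref{force}, and the bound on $V$ follows.
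\end{proof}

The next lemma is a form of the familiar robustness of gradient-like flows. We include a proof.

\begin{lemma}\label{settle}
For every $\eta\in(0,1/2)$ there is $e_0>0$ with the following property. Let $e$ be continuous with $|e|\le e_0$, and let $(X,V)$ be a solution of
\[
\dot X=V,\qquad\dot V=-V+G(X)+e(\tau)
\]
which stays in $D=[-3,3]\times[-C_1,C_1]$ for $\tau\ge0$. Then it eventually remains within distance $\eta$ of one of the points $(0,0)$, $(1,0)$, $(-1,0)$.
\end{lemma}

\begin{proof}
Let $\mathcal L=\frac12V^2-\int_0^XG-\mu G(X)V$. For a small fixed $\mu>0$ we have, on $D$,
\[
\dot{\mathcal L}=-(1+\mu G')V^2+\mu GV-\mu G^2+e(V-\mu G)\le-\frac12V^2-\frac\mu2G^2+Ce_0.
\]
The three points are the only common zeros of $V$ and $G$. Let $\mathcal N_r$ be the union of the open discs of radius $r$ about them. For each $r>0$ there is $c_r>0$ such that $\dot{\mathcal L}\le-c_r$ on $D\setminus\mathcal N_r$ for all small $e_0$. The speed of $(X,V)$ is bounded. So each crossing of $\mathcal N_\eta\setminus\mathcal N_{\eta/2}$ lowers $\mathcal L$ by at least some $\theta>0$, independent of the small number $e_0$. Choose $r<\eta/2$ so that on each disc of $\mathcal N_r$ the function $\mathcal L$ is within $\theta/4$ of its value at the center. Then take $e_0$ small enough for this $r$.

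Since $\mathcal L$ is bounded on $D$, the solution visits $\mathcal N_r$ at arbitrarily late times. During each excursion from $\mathcal N_r$, the function $\mathcal L$ decreases. Call an excursion long if it leaves $\mathcal N_\eta$. A long excursion leads from one disc to a disc whose central value of $\mathcal L$ is lower by at least $\theta/2$. The next long excursion starts from the latter disc, because in between the solution stays in one component of $\mathcal N_\eta$. Hence there are at most two long excursions.
\end{proof}

Let $C_2$ be a bound for $|Y|$ and $|S|$ on $\{M\le3\}$, independent of $\rho$. In the coordinates of \eqref{scaled}, consider the compact convex sets
\[
\mathcal R_\pm:=\{|(X,P)\mp(1,1/d)|\le\eta_0,\ |Y|\le C_2,\ |S|\le C_2\}.
\]

\begin{lemma}\label{saddle}
For a small $\eta_0>0$ independent of $\rho$, the set $\mathcal R_\pm$ contains exactly one entire orbit. It is a hyperbolic fixed point $E_\pm$ with $P\ne0$ and with exactly one unstable eigenvalue.
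\end{lemma}

\begin{proof}
By (H2), the map $-\hat g(X,\cdot)$ is strongly monotone. So it has a unique zero $Y(X)$, which is continuous in $X$ and bounded by $C$ for $|X|\le2$. Put $Y=Y(X)$, $P=-\Psi$ and $S=-(I+\delta\hat g_Y^T)^{-1}\hat f_YP$. Then $\dot X$, $\dot Y$ and $\dot S$ vanish, and $\dot P=-\chi(X)P$, where $\chi$ is continuous and $\chi(X)=1-X^{d-1}+o(1)$ on $[-2,2]$. By the intermediate value theorem we obtain fixed points $E_\pm$ with $(X,P)=\pm(1,1/d)+o(1)$. They satisfy $M\le3$ by Lemma \ref{escape}, so $E_\pm\in\mathcal R_\pm$.

Let $(\xi,\upsilon,\sigma)$ be the difference of two entire solutions in $\mathcal R_\pm$, split into its $(X,P)$, $Y$ and $S$ components. It solves a linear system whose matrix is an average of Jacobian matrices of \eqref{scaled} at points of $\mathcal R_\pm$. The bounds on the derivatives of $\hat f$ and $\hat g$ give
\begin{gather*}
\dot\xi=J\xi+r,\qquad J=\begin{pmatrix}-1&1\\ (d-1)/d&0\end{pmatrix},\qquad |r|\le(C\eta_0+o(1))|\xi|+C\delta\ell|\upsilon|+C\delta^2|\sigma|,\\
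\frac{d}{d\tau}|\upsilon|\le\delta(-\alpha|\upsilon|+C|\xi|),\qquad \frac{d}{d\tau}|\sigma|\le-\frac12|\sigma|+C\ell(|\xi|+|\upsilon|)
\end{gather*}
almost everywhere, with $C$ independent of $\eta_0\le1$. All these functions are bounded on $\R$. The last two inequalities therefore yield $\|\upsilon\|_\infty\le C\|\xi\|_\infty$ and $\|\sigma\|_\infty\le C\ell\|\xi\|_\infty$. Since $\det J<0$, the matrix $J$ is hyperbolic, and so
\[
\|\xi\|_\infty\le C\|r\|_\infty\le(C\eta_0+o(1))\|\xi\|_\infty.
\]
Fix $\eta_0$ with $C\eta_0<1/2$. Then the difference vanishes, which proves uniqueness.

The same estimates hold for the linearization at $E_\pm$, and they remain true if $r$ is multiplied by $\vartheta\in[0,1]$. None of these constant coefficient systems has a nonzero bounded entire solution, so none has an eigenvalue on the imaginary axis. The number of unstable eigenvalues is thus independent of $\vartheta$. For $\vartheta=0$ the matrix is block triangular with diagonal blocks $J$, $\delta\hat g_Y$ and $-(I+\delta\hat g_Y^T)$, and this number is one.
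\end{proof}

We return to the original variables. Choose $R\ge1$ such that
\[
\sgn(x)\bigl(f_0(x)+f_1(x,y)\bigr)<-1\quad\text{whenever}\quad |x|\ge R,\ |y|\le k|x|,
\]
and put $K:=\{|x|<R,\ |y|<kR\}$ and $\mathcal T_0:=K\times\{|q|<1\}$. By this choice and \eqref{inward}, the function $\max\{|x|,|y|/k\}$ strictly decreases along the free system wherever it is at least $R$. Considering its maximum, we see that every compact invariant set of the free system lies in $K$.

Let $\tilde F$ be a smooth compactly supported field which equals $F$ within distance $1$ of $K$, and let $\tilde\varphi^t$ be its flow. Let $L$ bound the norm and the Lipschitz constant of $D_{\tilde F}$. Neither $K$ nor $L$ depends on $\rho$. The next lemma is an asymptotic phase statement in the spirit of \cite{Fenichel}.

\begin{lemma}\label{phase}
Let $\rho>3L+1$. Then $\mathcal T_0$ is forward invariant, and there is a continuous open map $\Theta:\mathcal T_0\to\R^n$ such that every solution starting at $(z_0,q_0)\in\mathcal T_0$ satisfies
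\[
|q(t)|\le e^{-(\rho-L)t},\qquad |z(t)-\varphi^t(\Theta(z_0,q_0))|\le e^{-(\rho-L)t}\qquad(t\ge0).
\]
\end{lemma}

\begin{proof}
While $z\in\overline K$, we have $\frac{d}{dt}|q|\le-(\rho-L)|q|$. While $|p|<1$, the point $z$ cannot reach $\partial K$, by \eqref{inward} and the choice of $R$. This gives the invariance and the first estimate. For $t'\ge t\ge0$,
\[
\Bigl|\frac{d}{dt'}\tilde\varphi^{\,t-t'}(z(t'))\Bigr|=\bigl|D\tilde\varphi^{\,t-t'}(z(t'))\,e_1p(t')\bigr|\le e^{L(t'-t)}e^{-(\rho-L)t'}.
\]
Hence $\Theta:=\lim_{t'\to\infty}\tilde\varphi^{-t'}(z(t'))$ exists uniformly on $\mathcal T_0$ and is continuous. Integration over $t'\geq t$ gives $|z(t)-\tilde\varphi^t(\Theta)|\le e^{-(\rho-L)t}/(\rho-2L)$. This is less than $1$, so $\tilde\varphi^t(\Theta)=\varphi^t(\Theta)$ for $t\ge0$, and the second estimate follows.

Take two solutions in $\mathcal T_0$ with the same $q_0$ and different $z_0$. Their difference satisfies
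\[
\frac{d}{dt}|\Delta q|\le-(\rho-L)|\Delta q|+L|\Delta z|,\qquad \frac{d}{dt}|\Delta z|\ge-L|\Delta z|-|\Delta q|.
\]
As long as $|\Delta q|\le|\Delta z|$, we get $|\Delta z(t)|\ge e^{-(L+1)t}|\Delta z(0)|$. At a first time with $|\Delta q|=|\Delta z|$, the derivative of $|\Delta q|-|\Delta z|$ would be at most $(3L+1-\rho)|\Delta z|<0$, which is impossible. So the lower bound holds for all $t\geq0$. Equal values of $\Theta$ would give $|\Delta z(t)|\le2e^{-(\rho-L)t}$, contradicting it. Thus each map $\Theta(\cdot,q_0)$ is injective on $K$, and it is open by invariance of domain. Therefore $\Theta$ is open.
\end{proof}

\subsection*{\bf Proof of Theorem \ref{thmB}}

Let $A_-,A_0,A_+$ be the sets of points whose forward orbits enter $\mathcal T_-,\mathcal T_0,\mathcal T_+$, respectively. They are nonempty and open. They are connected, since each point is joined by its orbit to the corresponding connected set. By Lemmas \ref{escape} and \ref{phase}, solutions in them behave as stated in (ii). In particular, these three sets and $W^s(E_\pm)$ are pairwise disjoint.

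We show that the five sets cover $\R^{2n}$. On $\{M\le3\}$ we have $P=V+X^d/d+o(1)$. So we can fix $\eta\le1/3$, independently of $\rho$, such that a point with $M\le3$ and $|(X,V)\mp(1,0)|\le\eta$ belongs to $\mathcal R_\pm$. Consider a solution outside $A_+\cup A_-$. By Lemma \ref{escape} it is bounded, and eventually $M\le3$ and $|V|\le C_1$. By \eqref{force}, Lemma \ref{settle} then applies with $e=\Gamma-G(X)$, once $\rho$ exceeds a bound which does not depend on the solution.

If $(X,V)$ eventually remains within $\eta$ of $(\pm1,0)$, the $\omega$-limit set consists of entire orbits in $\mathcal R_\pm$. By Lemma \ref{saddle}, the solution converges to $E_\pm$. Otherwise eventually $|X|\le1/3$, so that $f_0'(x)=\rho\psi'(X)\ge-\rho/4$. All other contributions to $D_F$ are bounded, and hence
\[
\frac{d}{dt}|q|\le-\Bigl(\frac34\rho-C\Bigr)|q|.
\]
Thus $q\to0$, and the $\omega$-limit set is $\Omega\times\{0\}$ for a compact invariant set $\Omega$ of the free system. Since $\Omega\subset K$, the solution enters $\mathcal T_0$. This proves (ii). A fixed point with $q\ne0$ cannot lie in $A_0\cup A_+\cup A_-$, so (i) follows from Lemma \ref{saddle} and the stable manifold theorem.

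For (iii), note that $\Lambda_i\subset K$, and so $\rho_*(\Lambda_i)\le L<\rho$. By Theorem \ref{thmA}, the set $U(\Lambda_i)$ is open and connected, and projects onto $N(\Lambda_i)$. The sets listed in (iii) are disjoint because their orbits behave differently. Since $\Theta$ is open, $\Theta^{-1}(\bigcup_i\mathcal B(\Lambda_i))$ is dense in $\mathcal T_0$. By Lemma \ref{phase} it is contained in $\bigcup_iU(\Lambda_i)$. Each point of $A_0$ has a neighborhood which some $\Phi^t$ maps diffeomorphically into $\mathcal T_0$, so $\bigcup_iU(\Lambda_i)$ is dense in $A_0$. Finally, the immersed hypersurfaces $W^s(E_\pm)$ have measure zero. \qed

\begin{remark}
Parts (i) and (ii) make no assumption on the free dynamics inside $K$. They show that, under (H2) and for $\rho\ge\rho_1$, the only recurrent points of $(\ast)$ with $q\ne0$ are $E_\pm$. In particular, the control creates no new periodic orbit.
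\end{remark}

\section{Application to the Bonhoeffer--van der Pol model}

For $b,c>0$, consider
\[
\begin{cases}
\dot x=c(x-x^3/3+y-r)+u,\\
\dot y=-(x-a+by)/c.
\end{cases}
\]
Condition (H2) holds with $f_0=c(x-x^3/3-r)$, $f_1=cy$ and $\alpha=b/c$, and hence so does (H1). The second component takes both signs on every horizontal line. By Lemma \ref{plane} and Theorem \ref{thmA}, every attractor $\Lambda$ of the model therefore satisfies
\[
\pi_1(U(\Lambda))=\R^2\qquad\text{for all positive }\rho>\rho_*(\Lambda).
\]
This covers the transition from rest to firing as well as the transition from firing to rest.

Take $a=0.7$, $b=0.8$, $c=3$ and $r=0.342$, as in \cite{Nakamura}. We have chosen the sign of $a$ so that the fixed point $z_*=(x_*,y_*)$ has the coordinate $x_*\approx0.958366$ reported there. It is a stable focus, so both eigenvalues have real part $-\rho_*$, where
\[
\rho_*=\frac12\Bigl(\frac bc+c(x_*^2-1)\Bigr)\approx0.011.
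\]
Our theorems give the following.
\begin{itemize}
\item If $\rho<\rho_*$, no solution of $(\ast)$ with $q\ne0$ converges to $(z_*,0)$.
\item If $\rho>\rho_*$, then for every $z_0\in\R^2$ the initial costates which lead to $(z_*,0)$ form a nonempty open set. By comparison, \cite[Theorem A]{Nakamura} gives some point of the limit cycle, and according to \cite[Section 4]{Nakamura} it needs $\rho>9.2$. Our range includes the value $\rho=2.5$ used in the simulations there.
\item If $\rho\ge\rho_1$, every orbit is described by Theorem \ref{thmB}(ii). Under the standing assumption of \cite{Nakamura} that the basins of $z_*$ and of the stable limit cycle $\gamma^s$ have dense union in the plane, $A_-$, $U(z_*)$, $U(\gamma^s)$ and $A_+$ are disjoint open connected sets with dense union in $\R^4$. Both $U(z_*)$ and $U(\gamma^s)$ project onto the whole plane.
\end{itemize}

\begin{remark}
We have not treated the borderline value $\rho=\rho_*$. We have not computed $\rho_1$ either, so we do not claim the decomposition into four regions at $\rho=2.5$.
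\end{remark}

\end{document}
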